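# Provenance in $\mathcal{ELH}^r$ by Parsing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of two bounds of Peñaloza for provenance-annotated $\mathcal{ELH}^r$ TBoxes. As in his setting, conjunctions and qualified existential restrictions do not occur on right-hand sides. Deciding whether a subsumption between concept names is entailed with a given monomial is in NP for a commutative idempotent product, and in PTime for a left-absorbing one. We read a context-free grammar off the TBox and show directly from the semantics that it describes the entailed monomials. The NP algorithm guesses a permutation of the variables and parses it.

## 1 Introduction

Provenance explains a consequence of an ontology by recording the axioms from which it can be obtained. Axioms are labelled with variables, and each way of obtaining the consequence contributes a *monomial*, the product of the labels involved [6]. In contrast to a justification in axiom pinpointing, a monomial need not be minimal, yet each of its variables has to be used. A single classical entailment test therefore does not recognise it.

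For $\mathcal{ELH}^r$ with a commutative idempotent product, Bourgaux et al. [4] gave a completion calculus and a PSpace bound for this recognition problem; see [3] for a broader treatment. Peñaloza [9] lowered the bound to NP. His proof starts from TBoxes in normal form and from the correctness of the calculus. It turns the calculus into a weighted tree automaton, bounds the number of iterations needed to compute its behaviour, encodes these iterations in acyclic recursive automata, and intersects the result with an automaton for a guessed order of the variables. For the related why-provenance problem in Datalog, Calautti et al. [5] obtain an NP bound in data complexity by compressing proof trees into small graphs in three stages. To use their bound here, one would first need a complete calculus.

We prove the NP bound without a normal form, without the calculus of [4], and without bounding the depth or size of any derivation. The main observation is that an element created by an existential axiom inherits only the annotation of its incoming edge. When information returns along that edge, this annotation is multiplied in anyway, so the inherited copies can be ignored. What remains is a context-free grammar with four kinds of productions, whose correctness takes one induction in each direction. The same grammar gives the polynomial bound of [9] for left-absorbing products.

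Our contribution is this direct passage from the semantics to a grammar. The techniques around it are known. Guessing an order of the variables comes from [9]. Making letters optional and parsing a permutation is Inaba's argument for the pangram problem [7, Theorem 3.6], which we repeat in full in Section 5. Our countermodel follows the canonical models of [1,4], and rules that act on subconcepts are familiar from ELK [8].

## 2 Preliminaries

A *monomial* is a product of variables from a countably infinite set $\mathsf{N_V}$. We write it as a word, with $1$ being the empty word $\varepsilon$, and we write $p\equiv q$ if the words $p,q$ denote the same monomial. Until Section 6 the product is that of the Trio semiring, so $p\equiv q$ iff $p$ and $q$ contain the same variables.

Section 4 uses only two properties of this product. First, $\equiv$ is preserved when a word is substituted for a variable. Second,

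$$pqp\equiv pq. \tag{1}$$

Write $p\equiv_n q$ for $np\equiv nq$. Thus $\equiv_1$ is $\equiv$, and $n\equiv_n 1$. Since $npq\equiv(np)(nq)$ by (1), the equivalence $\equiv_n$ respects products:

$$p\equiv_n p' \text{ and } q\equiv_n q' \quad\text{imply}\quad pq\equiv_n p'q'. \tag{2}$$

We use the logic of [4,9]. Its axioms are *general concept inclusions* (GCIs) $C\sqsubseteq A$ and $C\sqsubseteq\exists R$, *role inclusions* (RIs) $R\sqsubseteq S$, and *range restrictions* (RRs) $\mathsf{ran}(R)\sqsubseteq A$. Here $A$ is a concept name, $R,S$ are role names, and

$$C::=A\mid\top\mid C\sqcap C\mid\exists R.C .$$

The expression $\exists R$ is syntactically distinct from $\exists R.\top$ and occurs only as an entire right-hand side. An *annotated TBox* $\mathcal T$ is a finite set of pairs $(\alpha,v)$, where $\alpha$ is an axiom and $v\in\mathsf{N_V}\cup\{1\}$.

An *interpretation* $\mathcal I$ assigns to each concept name a set of pairs $(d,p)$ and to each role name a set of *edges* $(d,e,p)$. Here $d,e$ belong to a non-empty domain and $p$ is a monomial, always taken up to $\equiv$. (In [4,9] the monomials are embedded in a second domain. Its other elements have no effect on satisfaction, so we omit it.) Further,

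$$
\begin{aligned}
\top^{\mathcal I}&=\{(d,1)\mid d\text{ in the domain}\},\\
(C\sqcap D)^{\mathcal I}&=\{(d,pq)\mid (d,p)\in C^{\mathcal I},\ (d,q)\in D^{\mathcal I}\},\\
(\exists R.C)^{\mathcal I}&=\{(d,pq)\mid (d,e,p)\in R^{\mathcal I},\ (e,q)\in C^{\mathcal I}\},\\
(\exists R)^{\mathcal I}&=\{(d,p)\mid (d,e,p)\in R^{\mathcal I}\},\\
\mathsf{ran}(R)^{\mathcal I}&=\{(e,p)\mid (d,e,p)\in R^{\mathcal I}\}.
\end{aligned}
$$

$\mathcal I$ *satisfies* an annotated GCI or RR $(X\sqsubseteq Y,m)$ if $(d,p)\in X^{\mathcal I}$ always implies $(d,pm)\in Y^{\mathcal I}$. It satisfies $(R\sqsubseteq S,m)$ if $(d,e,p)\in R^{\mathcal I}$ always implies $(d,e,pm)\in S^{\mathcal I}$. A *model* of $\mathcal T$ satisfies all members of $\mathcal T$, and $\mathcal T\models(\alpha,m)$ means that all models satisfy $(\alpha,m)$.

Given $\mathcal T$, concept names $A_0,B_0$ and a monomial $m$, we want to decide whether $\mathcal T\models(A_0\sqsubseteq B_0,m)$. We fix such an input, together with a variable $x$ that occurs in neither $\mathcal T$ nor $m$.

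## 3 Grammars

We need only that context-free parsing takes polynomial time. We recall the classical argument in its version for graphs [2], which will also serve in Section 6.

Let $G$ be a context-free grammar whose right-hand sides have length at most three, and let $H$ be a finite directed graph with edges labelled by terminals. Start with a table containing the edges $(i,v,j)$ of $H$. Whenever $Z\to Z_1\cdots Z_h$ is a production and $i_0,\dots,i_h$ are nodes such that all $(i_{\ell-1},Z_\ell,i_\ell)$ are in the table, add $(i_0,Z,i_h)$. This includes the case $h=0$.

In the end, $(i,Z,j)$ is in the table iff $Z$ derives the label of a walk from $i$ to $j$. One direction is an induction on the additions. The other is an induction on the derivation, cutting the walk into the pieces derived from $Z_1,\dots,Z_h$. There are at most $|G||H|^2$ additions, each found among at most $|G||H|^4$ candidates. This proves the following.

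**Lemma 1.** *For such $G$ and $H$, one can decide in time polynomial in $|G|+|H|$ whether a given nonterminal derives the label of a walk between two given nodes. In particular, taking $H$ to be a path, one can decide in polynomial time whether it derives a given word.*

## 4 The Provenance Grammar

We abbreviate $\mathsf{ran}(R)$ to $R$ wherever a concept is expected. Thus, for a *pair*, $(e,p)\in R^{\mathcal I}$ means $(e,p)\in\mathsf{ran}(R)^{\mathcal I}$. The *expressions* are $A_0$, $B_0$, $\top$, all concepts and subconcepts in $\mathcal T$, and $R$ and $\exists R$ for each role name $R$ in $\mathcal T$. Every axiom of $\mathcal T$, of any of the three kinds, now has the form $X\sqsubseteq Y$ for expressions $X,Y$.

A *sort* is either the symbol $a$ or a role name $S$ in $\mathcal T$. The sort $a$ stands for an instance of $A_0$ with annotation $x$, and the sort $S$ for the endpoint of an $S$-edge. The grammar $G$ has variables as terminals, and a nonterminal $\langle s,X\rangle$ for each sort $s$ and expression $X$. Its productions are all those of the following forms over these nonterminals:

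$$
\begin{array}{ll}
\text{(G1)}&\langle a,A_0\rangle\to x,\qquad\langle S,S\rangle\to\varepsilon,\qquad\langle s,\top\rangle\to\varepsilon;\\[2pt]
\text{(G2)}&\langle s,Y\rangle\to\langle s,X\rangle\,v\qquad\text{for }(X\sqsubseteq Y,v)\in\mathcal T;\\[2pt]
\text{(G3)}&\langle s,C\sqcap D\rangle\to\langle s,C\rangle\,\langle s,D\rangle;\\[2pt]
\text{(G4)}&\langle s,\exists R.C\rangle\to\langle s,\exists S\rangle\,\langle S,R\rangle\,\langle S,C\rangle .
\end{array}
$$

There are $O(|\mathcal T|^3)$ productions, and they can be listed in polynomial time. Let $L(s,X)$ be the set of terminal words derived from $\langle s,X\rangle$. Only RIs have a role as their right-hand side. Hence the words in $L(S,R)$ are exactly the sequences of annotations along the (possibly empty) chains of RIs from $S$ to $R$.

**Example 2.** Let $\mathcal T$ consist of

$$(A_0\sqsubseteq\exists S,v_1),\quad(S\sqsubseteq R,v_2),\quad(\mathsf{ran}(S)\sqsubseteq C,v_3),\quad(A_0\sqcap\exists R.C\sqsubseteq B_0,v_4).$$

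Then $L(a,\exists S)=\{xv_1\}$, $L(S,R)=\{v_2\}$ and $L(S,C)=\{v_3\}$, so $L(a,B_0)=\{xxv_1v_2v_3v_4\}$. In a model, an instance of $A_0$ annotated with $x$ has an $R$-edge annotated with $xv_1v_2$, whose endpoint is in $C$ with annotation $xv_1v_3$. Of the latter, the grammar keeps only $v_3$, because the edge already supplies $xv_1$.

Accordingly, both proofs below compare annotations up to $\equiv_n$, where $n$ is the monomial already supplied on the way to the element.

**Lemma 3.** *If $w\equiv xm$ for some $w\in L(a,B_0)$, then $\mathcal T\models(A_0\sqsubseteq B_0,m)$.*

*Proof.* Let $\mathcal I$ be a model of $\mathcal T$ and let $(d_0,n_0)\in A_0^{\mathcal I}$. For this proof only, replace $x$ by $n_0$ in (G1). Since $x$ is fresh, substitution shows that $L(a,B_0)$ now contains a word equivalent to $n_0m$. Say that the pair $(d_0,1)$ has sort $a$, and that each pair in $\mathsf{ran}(S)^{\mathcal I}$ has sort $S$. We claim:

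> If $(d,n)$ has sort $s$ and $w\in L(s,X)$, then $(d,p)\in X^{\mathcal I}$ for some $p\equiv_n w$.

For $(d_0,1)$ and $X=B_0$ this gives $(d_0,n_0m)\in B_0^{\mathcal I}$, as required. We prove the claim by induction on the derivation of $w$, according to its first production.

- (G1) Take $p=n_0$, $p=n$ and $p=1$, respectively.
- (G2) Here $w=w'v$, and by induction $(d,p)\in X^{\mathcal I}$ with $p\equiv_n w'$. The axiom gives $(d,pv)\in Y^{\mathcal I}$; if it is an RI, apply it to the edge witnessing $(d,p)$. By (2), $pv\equiv_n w$.
- (G3) Multiply the two annotations given by induction, and use (2).
- (G4) Here $w=urc$ with $u\in L(s,\exists S)$, $r\in L(S,R)$ and $c\in L(S,C)$. By induction there is an edge $(d,e,p)\in S^{\mathcal I}$ with $p\equiv_n u$. The chain of RIs behind $r$ gives $(d,e,pr)\in R^{\mathcal I}$. The pair $(e,p)$ has sort $S$, so by induction $(e,q)\in C^{\mathcal I}$ for some $q\equiv_p c$. Hence $(d,prq)\in(\exists R.C)^{\mathcal I}$. By (2) we have $rq\equiv_p rc$, and so $prq\equiv prc\equiv_n urc$. ∎

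**Lemma 4.** *If $\mathcal T\models(A_0\sqsubseteq B_0,m)$, then $w\equiv xm$ for some $w\in L(a,B_0)$.*

*Proof.* We build a model $\mathcal J$ whose elements are all pairs $d=(s,n)$ of a sort and a monomial. For such $d$ put

$$M(d,X)=\{p\mid p\equiv_n w\text{ for some }w\in L(s,X)\}.$$

Names that are not expressions are interpreted as empty. For the others, let

$$
\begin{aligned}
A^{\mathcal J}&=\{(d,p)\mid p\in M(d,A)\},\\
R^{\mathcal J}&=\{(d,(S,np),pr)\mid d=(s,n),\ S\text{ a role in }\mathcal T,\ p\in M(d,\exists S),\ r\in L(S,R)\}.
\end{aligned}
$$

We show by induction on $X$ that, for every expression $X$ not of the form $\exists S$,

$$(d,p)\in X^{\mathcal J}\quad\text{implies}\quad p\in M(d,X). \tag{3}$$

For concept names this is the definition. For $\top$ it follows from (G1), and for conjunctions from (G3) and (2). The two remaining cases arise from an edge $(d,e,pr)\in R^{\mathcal J}$ as displayed above, with $d=(s,n)$ and $e=(S,np)$.

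- $X=R$, and the pair is $(e,pr)$. By (1), $pr\equiv_{np}r$. As $r\in L(S,R)$, we get $pr\in M(e,R)$.
- $X=\exists R.C$, and the pair is $(d,prq)$ with $(e,q)\in C^{\mathcal J}$. Choose $u\in L(s,\exists S)$ with $p\equiv_n u$ and, by induction, $c\in L(S,C)$ with $q\equiv_{np}c$. By (2) we have $rq\equiv_{np}rc$, and so $prq\equiv_n prc\equiv_n urc$. The last word is in $L(s,\exists R.C)$ by (G4).

Next we check that $\mathcal J$ is a model. It satisfies each RI $(R\sqsubseteq R',v)\in\mathcal T$, because $r\in L(S,R)$ implies $rv\in L(S,R')$ by (G2). Let $(X\sqsubseteq Y,v)\in\mathcal T$ be a GCI or an RR, and let $(d,p)\in X^{\mathcal J}$ with $d=(s,n)$. Then $pv\in M(d,Y)$ by (3), (G2) and (2). If $Y$ is a concept name, this says that $(d,pv)\in Y^{\mathcal J}$. If $Y=\exists S$, then $\varepsilon\in L(S,S)$ gives $(d,(S,npv),pv)\in S^{\mathcal J}$, with the same conclusion.

Finally, let $d_0=(a,1)$. By (G1), $(d_0,x)\in A_0^{\mathcal J}$, so the entailment gives $(d_0,xm)\in B_0^{\mathcal J}$. This means that $xm\equiv w$ for some $w\in L(a,B_0)$. ∎

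Together, the two lemmas characterise the entailed monomials.

**Theorem 5.** *$\mathcal T\models(A_0\sqsubseteq B_0,m)$ iff $L(a,B_0)$ contains a word $w\equiv xm$.*

**Remark 6.** The variable $x$ records that membership in $A_0$ was used, as the semantics demands. For instance, $\{(\top\sqsubseteq B_0,v)\}$ does not entail $(A_0\sqsubseteq B_0,v)$: take one element $d$, with $A_0^{\mathcal I}=\{(d,x)\}$ and $B_0^{\mathcal I}=\{(d,v)\}$. The automaton of [9] does report $v$ here, since it gives $A_0\sqsubseteq\top$ the neutral weight. To admit such monomials, one can weaken entailment by testing only the instances of $A_0$ annotated with $1$. All our proofs cover this variant too: take $x$ and $n_0$ to be $1$ throughout.

## 5 The Upper Bound

Let $V$ be the set of variables in $xm$. A word $w$ satisfies $w\equiv xm$ iff it lies in $V^*$ and contains every letter of $V$. The second condition says that deleting some letters from $w$ leaves a *permutation* of $V$, that is, a word in which each letter of $V$ occurs exactly once.

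We therefore change $G$ in two steps. First remove all productions with a terminal outside $V$. Then, for each remaining production with a terminal, add a copy without that terminal. No production has more than one terminal. Hence, from $\langle a,B_0\rangle$, the new grammar $G'$ derives exactly the words obtained by deleting letters from words in $L(a,B_0)\cap V^*$.

By Theorem 5, the entailment holds iff $G'$ derives a permutation of $V$ from $\langle a,B_0\rangle$. We guess this permutation, which has length at most $|m|+1$, and parse it in polynomial time by Lemma 1. This proves the main result.

**Theorem 7.** *For the commutative idempotent product, deciding $\mathcal T\models(A_0\sqsubseteq B_0,m)$, given an annotated TBox $\mathcal T$, concept names $A_0,B_0$ and a monomial $m$, is in NP.*

## 6 The Non-commutative Case

For the *left-absorbing* product of [9], $p\equiv q$ holds iff $p$ and $q$ become the same word when only the first occurrence of each variable is kept. Identity (1) clearly holds. Substitution also preserves $\equiv$: deleting a repeated occurrence of a variable becomes deleting a repeated occurrence of a word, which (1) allows. Theorem 5 therefore holds with the same proof.

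Write $xm\equiv t_1\cdots t_k$ with distinct variables $t_i$. Let $H$ be the path on the nodes $0,\dots,k$ with edges $(i-1,t_i,i)$, together with the loops $(i,t_j,i)$ for $1\le j\le i\le k$. This is the order test of [9]. By induction on length, a word labels a walk from $0$ to $i$ iff its first occurrences are $t_1,\dots,t_i$, in this order. So the entailment holds iff, in $G$, the nonterminal $\langle a,B_0\rangle$ derives the label of a walk from $0$ to $k$. Lemma 1 decides this without guessing.

Without commutativity, it matters on which side an axiom multiplies its annotation. We have used the right, as required by the non-commutative example in [9], whereas the definition of satisfaction there writes it on the left. For multiplication on the left, make these changes:

- Swap the first two factors on the right-hand sides of (G2) and (G4).
- Replace $xm$, $n_0m$, $pv$, $rv$ and the edge annotation $pr$ by $mx$, $mn_0$, $vp$, $vr$ and $rp$.

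The three calculations with edges then read $rpq\equiv rpc\equiv_n ruc$ in Lemma 3, and $rp\equiv_{np}r$ and $rpq\equiv_n rpc\equiv_n ruc$ in Lemma 4. Using (2), they follow from $pq\equiv pc$, from (1), and from $pq\equiv_n pc$, respectively. The rest of the argument is unchanged, and we obtain the second bound.

**Theorem 8.** *For the left-absorbing product, under either convention, $\mathcal T\models(A_0\sqsubseteq B_0,m)$ is decidable in time polynomial in $|\mathcal T|+|m|$.*

## 7 Conclusions

Both upper bounds of [9] follow from one grammar of cubic size and ordinary parsing. The identity $pqp\equiv pq$ lets the grammar forget what a successor inherits from its incoming edge. The two cases differ only in the last step: a left-absorbing monomial prescribes the order of its variables, while for a commutative one the order is guessed. The argument depends on this identity, and we make no claim about products that violate it.
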